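\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotic normality in quantile double autoregression\\ without bracketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile double autoregression of Zhu and Li (2019) is fitted by minimizing a function that is neither convex nor smooth. The known proof that the minimizer is asymptotically normal rests on bracketing over dyadic annuli. This paper gives a short proof that dispenses with both the brackets and the annuli. The objective function is linearized by dominated convergence, Fubini's theorem controls the linearized function at all small scales along a fixed direction, and the convexity lemma is applied at a random scale set by the estimator. The root-$n$ rate and the limiting distribution then follow together, under weaker moment and smoothness conditions than the original proof uses.
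\end{abstract}

\section{Introduction}

Time-varying volatility has been a central theme of time series analysis since Engle (1982) and Bollerslev (1986). In the double autoregressive (AR) model of Ling (2004, 2007), the same lagged observations drive both the location and the scale. Zhu and Li (2019) let its coefficients vary with the quantile level, as Koenker and Xiao (2006) had done for linear autoregressions, and arrived at the quantile double AR model
\begin{equation}\label{model}
Q_\tau(y_t|\mathcal F_{t-1})=\sum_{i=1}^p\phi_i(\tau)y_{t-i}+S\Big(b(\tau)+\sum_{j=1}^p\beta_j(\tau)y_{t-j}^2\Big),\qquad 0<\tau<1.
\end{equation}
Here the left side is the $\tau$th quantile of $y_t$ given $\mathcal F_{t-1}=\sigma(y_s:s<t)$, the coefficient functions are continuous, and $S(x)=\sqrt{|x|}\sgn(x)$. Their main result, Theorem 3, is the asymptotic normality of the conditional quantile estimator (CQE) with the self-weights of Ling (2005).

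For linear quantile models such results have a short proof by convexity; see Pollard (1991), Hjort and Pollard (1993) and Knight (1998). Davis and Dunsmuir (1997) and Pan, Wang and Yao (2007) carried that proof over to ARMA models by linearizing on neighborhoods of radius $O(n^{-1/2})$. This treats local minimizers, and it leaves open whether the global minimizer lies in such a neighborhood. For the corresponding problem in nonlinear regression, see Wang (1995), Haupt and Oberhofer (2009) and Oberhofer and Haupt (2016). In dynamic models the rate of the global minimizer is usually derived by the method of Huber (1967) and Pollard (1985); see Weiss (1991), Engle and Manganelli (2004), Zhu and Ling (2011) and Noh and Lee (2016). One cuts a ball into dyadic annuli, covers each annulus by small cells, brackets the remainder on each cell, and adds up tail probabilities. Zhu and Li (2019) take this route in their Lemma 1, and bound four further remainder terms in their Lemma 2. The first contribution of this paper is to replace that argument.
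\begin{itemize}
\item[(a)] Along a fixed direction, the linearized objective function is an integral, and its noise at distance $r$ has the form $\int_0^rM_n(s)ds$, where each $M_n(s)$ is a sum of martingale differences. Trivially,
\begin{equation}\label{key}
\sup_{0\le r\le\delta}\frac{1}{1+nr^2}\Big|\int_0^rM_n(s)ds\Big|\le\int_0^\delta\frac{|M_n(s)|}{1+ns^2}ds .
\end{equation}
The mean of the right side is bounded by computing one variance. Since \eqref{key} holds for all $r$ at once, we may take $r$ to be of the size of the estimation error, whatever that size is. The convexity lemma at this random scale then supplies uniformity over directions.
\end{itemize}
Linearization, the convexity lemma, the form of the remainder and the final completion of a square all come from the works just cited, and bounding a function by the integral of its derivative is an old device. What is new, to our knowledge, is the combination of \eqref{key} with convexity at a random scale.

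Zhu and Li (2019) assume a weighted third moment and a conditional density with bounded derivative. Their Remark 5 anticipates that relaxing the latter would lengthen the proof. For location-scale models with $i.i.d.$ innovations, Noh and Lee (2016) need only second moments and a bounded continuous density, but they still use the Huber--Pollard method.
\begin{itemize}
\item[(b)] The present proof needs only weighted second moments and a bounded density that is continuous at the quantile. All moment conditions are imposed at the true parameter alone.
\end{itemize}

Section 2 describes the model and the condition on its scale coefficients. Section 3 states the results and compares their hypotheses with those of Zhu and Li (2019), and Section 4 concludes. The Appendix contains all proofs, including that of consistency, and uses no result of Zhu and Li (2019). We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\to_d$ for convergence in distribution, and $c,C$ for positive constants that may change between occurrences. Sums over $t$ run from $p+1$ to $n$.

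\section{Quantile double autoregression}

Fix $\tau\in(0,1)$. Let $x_t=(y_{t-1},\ldots,y_{t-p})'$ and $z_t=(1,y_{t-1}^2,\ldots,y_{t-p}^2)'$. For $\theta=(\phi',\gamma')'\in\mathbb R^{p}\times\mathbb R^{p+1}$, define
\[
q_t(\theta)=x_t'\phi+S(z_t'\gamma).
\]
The true value $\theta_0$ consists of $\phi_0=(\phi_1(\tau),\ldots,\phi_p(\tau))'$ and $\gamma_0=(b(\tau),\beta_1(\tau),\ldots,\beta_p(\tau))'$. Put $h_t=z_t'\gamma_0$ and $\eta_t=y_t-q_t(\theta_0)$, and let $g_t$ be the density of $\eta_t$ given $\mathcal F_{t-1}$. Thus $g_t(0)$ is the conditional density of $y_t$ at its $\tau$th quantile.

The function $S$ is singular at zero, and Zhu and Li (2019) therefore bound the absolute values of the entries of $\gamma_0$ from below. Their Remark 6 explains that this is meant to keep $h_t$ away from zero and to let it absorb powers of the lagged observations, that is, to give
\begin{equation}\label{scale}
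|h_t|\ge c\|z_t\|\quad\text{almost surely}.
\end{equation}
This is immediate when the entries of $\gamma_0$ are nonzero and have one sign. By the next result, the common sign is automatic when the conditional distribution is supported on the whole line. The result serves only to compare hypotheses, and Theorems \ref{cons} and \ref{main} do not depend on it.

\begin{prop}\label{sign}
In model \eqref{model}, suppose that $g_t$ is almost surely continuous with $0<g_t\le L$ on $\mathbb R$, where $L$ is a constant. If the entries of $\gamma_0$ are nonzero, then they have the same sign, and hence \eqref{scale} holds.
\end{prop}

\section{Self-weighted conditional quantile estimation}

Let $\rho(x)=x[\tau-I(x<0)]$. Given weights $\{w_t\}$ and a parameter space $\Theta\subset\mathbb R^{2p+1}$, the self-weighted CQE is any measurable global minimizer
\[
\widehat\theta_n\in\argmin_{\theta\in\Theta}\sum_tw_t\rho\big(y_t-q_t(\theta)\big).
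\]

\begin{assum}\label{a1}
The sequence $\{(y_t,w_t)\}$ is strictly stationary and ergodic, and $w_t\ge0$ is $\mathcal F_{t-1}$-measurable. The set $\Theta$ is compact, $\theta_0$ lies in its interior, and the entries of $\gamma_0$ are nonzero.
\end{assum}

\begin{assum}\label{a2}
Almost surely, $g_t$ is continuous at zero and bounded by a constant $L$.
\end{assum}

By successive conditioning, Assumption \ref{a2} implies that $x_t$ has a Lebesgue density. Hence $h_t\ne0$ almost surely, and $q_t$ is smooth near $\theta_0$. Its gradient and Hessian at $\theta_0$ are
\[
\dot q_t=\begin{pmatrix}x_t\\ \frac12|h_t|^{-1/2}z_t\end{pmatrix}
\quad\text{and}\quad
\ddot q_t=-\frac{\sgn(h_t)}{4|h_t|^{3/2}}\begin{pmatrix}0&0\\0&z_tz_t'\end{pmatrix}.
\]

\begin{assum}\label{a3}
$E[(w_t+w_t^2)\|\dot q_t\|^2]<\infty$ and $E[w_t\|\ddot q_t\|]<\infty$.
\end{assum}

Let $\psi_t=\tau-I(\eta_t<0)$, and define
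\[
\Omega_0=E[w_t^2\dot q_t\dot q_t'],\qquad \Omega_1=E[g_t(0)w_t\dot q_t\dot q_t'],\qquad T_n=\frac1{\sqrt n}\sum_tw_t\psi_t\dot q_t .
\]

\begin{thm}\label{cons}
If Assumptions \ref{a1}--\ref{a3} hold and $\Omega_1\neq0$, then $\widehat\theta_n\to\theta_0$ almost surely.
\end{thm}

\begin{thm}\label{main}
If Assumptions \ref{a1}--\ref{a3} hold and $\Omega_1$ is positive definite, then
\begin{equation}\label{clt}
\sqrt n(\widehat\theta_n-\theta_0)=\Omega_1^{-1}T_n+o_p(1)\to_dN\big(0,\ \tau(1-\tau)\Omega_1^{-1}\Omega_0\Omega_1^{-1}\big).
\end{equation}
\end{thm}

The theorem of Zhu and Li (2019) is a special case.

\begin{cor}[Zhu and Li, 2019, Theorem 3]\label{zl}
Let Assumption \ref{a1} hold with $E[w_t\|x_t\|^3]<\infty$, and let $g_t$ and its derivative be uniformly bounded. Suppose that the scale coefficients give \eqref{scale}, or merely that $E[w_t\|\dot q_t\|^3]<\infty$. If $\Omega_0$ exists and $\Omega_1$ is positive definite, then \eqref{clt} holds.
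\end{cor}

\begin{remark}
Corollary \ref{zl} spells out three points that are implicit in the original statement. The matrix $\Omega_0$ must exist for the limit to be defined. Stationarity and ergodicity are meant jointly for $(y_t,w_t)$. Finally, the lower bound on the coefficients is used through \eqref{scale}. For conditional distributions supported on $\mathbb R$, Proposition \ref{sign} deduces \eqref{scale} from the original hypotheses as written. For other supports the wording would also admit mixed signs for which \eqref{scale} fails. The proof of Lemma 2 in Zhu and Li (2019) then still requires $E[w_t\|\dot q_t\|^3]<\infty$, and so Corollary \ref{zl} covers every case to which their proof applies. We make no claim about mixed signs that violate Assumption \ref{a3}.
\end{remark}

\begin{remark}
Under \eqref{scale}, Assumption \ref{a3} follows from $E[(w_t+w_t^2)(1+\|x_t\|^2)]<\infty$. In particular, $Ey_t^2<\infty$ suffices for the unweighted CQE. Theorem \ref{main} uses neither the derivative of the density, nor its positivity on the whole support, nor a fractional moment of $y_t$, all of which Zhu and Li (2019) assume.
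\end{remark}

\begin{remark}
The usual convexity argument does not give Theorem \ref{main}. With $u=\theta-\theta_0$, linearizing $q_t$ changes the objective function by $o_p(n\|u\|^2)$. Convexity at the scale $n^{-1/2}$ shows only that the linearized function grows at least like $\sqrt n\|u\|$ farther out, which may be smaller than this error. Quadratic growth is needed at all small scales, and \eqref{key} provides it.
\end{remark}

\section{Conclusion and discussion}

The asymptotic normality of the self-weighted CQE follows from the tools of linear quantile regression together with the elementary bound \eqref{key}. The two lemmas in the Appendix use the form of $q_t$ only through a second-order expansion at $\theta_0$ with a dominated remainder. They can therefore be used for other stationary conditional quantile models with this property, once consistency is known.

Two questions are not treated here. The first is uniformity in $\tau$. The second is the behavior of the estimator at a level where the scale coefficients vanish, so that $q_t$ is no longer differentiable at $\theta_0$.

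\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\section*{Appendix: Technical proofs}

We prove the results in the order in which they were stated, and then give the two lemmas needed for Theorem \ref{main}. Besides Birkhoff's ergodic theorem, in its almost sure and $L^1$ forms, we use three classical facts.
\begin{itemize}
\item[(F1)] \emph{Uniform ergodic theorem} (Ranga Rao, 1962; see also Straumann and Mikosch, 2006). If $\{\ell_t\}$ is a stationary ergodic sequence of continuous random functions on a compact set $U\subset\mathbb R^d$ and $E\sup_U|\ell_t|<\infty$, then $\sup_U|n^{-1}\sum_t\ell_t-E\ell_t|\to0$ almost surely.
\item[(F2)] \emph{Central limit theorem} (Billingsley, 1961, with the Cram\'er--Wold device). If $\{X_t\}$ is a stationary ergodic sequence of square integrable martingale differences in $\mathbb R^d$, then $n^{-1/2}\sum_tX_t\to_dN(0,E[X_tX_t'])$.
\item[(F3)] \emph{Convexity lemma} (Andersen and Gill, 1982; Pollard, 1991, Section 6). If $A_n$ are random convex functions on $\mathbb R^d$, $A$ is a real function, and $A_n(v)\to A(v)$ in probability for each $v$, then $\sup_V|A_n-A|\to0$ in probability for each compact set $V$.
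\end{itemize}

Since $\eta_t$ has a conditional density, $\eta_t\ne0$ almost surely and $E[\psi_t|\mathcal F_{t-1}]=0$. Integrating the derivative of $a\mapsto\rho(\eta_t-a)$ gives the identity of Knight (1998),
\begin{equation}\label{knight}
\rho(\eta_t-a)-\rho(\eta_t)=-a\psi_t+\int_0^a[I(\eta_t<s)-I(\eta_t<0)]ds .
\end{equation}
Let $\nu_t(u)=q_t(\theta_0+u)-q_t(\theta_0)$. We have $S(h+a)=S(h)S(1+a/h)$ for $h\ne0$. Moreover, $|S(1+x)-1|\le C|x|$ and $|S(1+x)-1-x/2|\le Cx^2$ for all real $x$, by Taylor's theorem when $|x|\le1/2$ and trivially otherwise. Hence, for all $u\in\mathbb R^{2p+1}$,
\begin{equation}\label{taylor}
|\nu_t(u)|\le C\|u\|\,\|\dot q_t\|\quad\text{and}\quad|\nu_t(u)-u'\dot q_t|\le C\|u\|^2\|\ddot q_t\|.
\end{equation}
The centered objective function and its linearized version are
\[
H_n(u)=\sum_tw_t[\rho(\eta_t-\nu_t(u))-\rho(\eta_t)],\qquad
\widetilde H_n(u)=\sum_tw_t[\rho(\eta_t-u'\dot q_t)-\rho(\eta_t)],
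\]
and $\widehat u_n=\widehat\theta_n-\theta_0$ minimizes $H_n$ over the compact set $U=\Theta-\theta_0$.

\begin{proof}[Proof of Proposition \ref{sign}]
For $s\in(0,1)$ and $x\in\mathbb R^p$, put $h(s,x)=b(s)+\sum_j\beta_j(s)x_j^2$, and let $Q(s,x)$ be the right side of \eqref{model} at level $s$ and lagged values $x$. As $g_t>0$, the law of $x_t$ is equivalent to Lebesgue measure. So for almost every $x$, the function $Q(\cdot,x)$ is the inverse of a distribution function with a continuous density taking values in $(0,L]$, and is thus differentiable with derivative at least $1/L$. The same is true of
\[
R(\cdot,x):=S(h(\cdot,x))=\tfrac12[Q(\cdot,x)+Q(\cdot,-x)].
\]
By continuity, $R(s',x)-R(s,x)\ge(s'-s)/L$ for all $x$ and $s<s'$. Letting $x_j\to\infty$ shows that $\beta_j$ is nondecreasing. Taking $x=0$, and using that $S$ is Lipschitz near $b(\tau)\neq0$, gives $b(s')-b(s)\ge c(s'-s)$ on an open interval $J$ containing $\tau$. Thus $h(s',x)-h(s,x)\ge c(s'-s)$ on $J$ for every $x$.

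If the signs were mixed, then $h(\tau,x^\circ)=0$ for some $x^\circ$. For every $x$ near $x^\circ$, the function $h(\cdot,x)$ would then vanish at some $s_x\in J$, and $R(s,x)-R(s_x,x)\ge\sqrt{c(s-s_x)}$ for $s>s_x$ in $J$. This contradicts differentiability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
By \eqref{taylor}, the $t$th summand of $H_n$ is bounded on $U$ by the integrable variable $Cw_t\|\dot q_t\|$. By (F1) and \eqref{knight}, $H_n/n$ converges almost surely, uniformly on $U$, to the continuous function
\[
H(u)=E\Big[w_t\int_0^{\nu_t(u)}\!\!\int_0^sg_t(a)\,da\,ds\Big].
\]
Since $H(0)=0$, it suffices to show that $H(u)\le0$ implies $u=0$. The double integral is nonnegative, and it is positive when $g_t(0)>0$ and $\nu_t(u)\ne0$. Also $P(w_tg_t(0)>0)>0$, because $\Omega_1\ne0$. So $H(u)\le0$ implies $P(\nu_t(u)=0)>0$.

Write $\theta_0+u=(\phi',\gamma')'$, and regard $\lambda=x_t'(\phi_0-\phi)$, $k=z_t'\gamma$ and $h=z_t'\gamma_0$ as polynomials in the lagged values $x\in\mathbb R^p$. Since $x_t$ has a density, there are signs $\epsilon,\epsilon_0\in\{-1,1\}$ and a set of positive Lebesgue measure on which $S(k)=\lambda+S(h)$, $|k|=\epsilon k$ and $|h|=\epsilon_0h$. Squaring twice gives
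\[
(\epsilon k-\epsilon_0h-\lambda^2)^2=4\epsilon_0\lambda^2h
\]
on that set, and hence as an identity of polynomials. Suppose that $\lambda\not\equiv0$. For almost every choice of the last $p-1$ coordinates, $\lambda$ is a nonzero polynomial in the first, and $h$ has two simple complex roots because $b(\tau)\beta_1(\tau)\ne0$. The right side then has a root of odd multiplicity, which is impossible for a square. Thus $\phi=\phi_0$. It follows that $k=h$ on a set of positive measure, and so $\gamma=\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (F2), $T_n\to_dN(0,\tau(1-\tau)\Omega_0)$. Put $u_n^*=n^{-1/2}\Omega_1^{-1}T_n$. For any random $u_n=o_p(1)$, Lemmas \ref{lin} and \ref{quad} below give, after completing the square,
\[
H_n(u_n)=\frac n2(u_n-u_n^*)'\Omega_1(u_n-u_n^*)-\frac12T_n'\Omega_1^{-1}T_n+o_p(1+n\|u_n\|^2).
\]
This applies to $u_n^*$ and, by Theorem \ref{cons}, to $\widehat u_n$. Let $\Delta_n=\sqrt n(\widehat u_n-u_n^*)$, so that $n\|\widehat u_n\|^2\le2\|\Delta_n\|^2+O_p(1)$. With probability tending to one, $u_n^*\in U$, and then
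\[
0\ge H_n(\widehat u_n)-H_n(u_n^*)=\tfrac12\Delta_n'\Omega_1\Delta_n+o_p(1+\|\Delta_n\|^2).
\]
As $\Omega_1$ is positive definite, $\|\Delta_n\|^2/(1+\|\Delta_n\|^2)=o_p(1)$. Hence $\Delta_n=o_p(1)$, which proves \eqref{clt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{zl}]
Only Assumption \ref{a3} needs checking. We have $E[w_t^2\|\dot q_t\|^2]=\operatorname{tr}\Omega_0<\infty$. Since $\|z_t\|\ge1$,
\[
\|\dot q_t\|^2\ge\frac{\|z_t\|^2}{4|h_t|}\ge\frac1{4\|\gamma_0\|}\quad\text{and}\quad\|\ddot q_t\|=\frac{\|z_t\|^2}{4|h_t|^{3/2}}\le2\|\dot q_t\|^3 .
\]
Hence $Ew_t^2<\infty$, and Assumption \ref{a3} follows from $E[w_t\|\dot q_t\|^3]<\infty$. Under \eqref{scale} this last moment is finite, because $\|\dot q_t\|\le C(1+\|x_t\|)$.
\end{proof}

It remains to prove the two lemmas. In both, Assumptions \ref{a1}--\ref{a3} hold and $u_n=o_p(1)$ is a sequence of random vectors that may depend on the data in any way. Lemma \ref{lin} removes the non-convexity, and Lemma \ref{quad} expands the resulting convex function.

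\begin{lemma}\label{lin}
$H_n(u_n)=\widetilde H_n(u_n)+o_p(n\|u_n\|^2)$.
\end{lemma}

\begin{proof}
Define
\[
d_t(\delta)=\sup_{0<\|u\|\le\delta}\frac{w_t}{\|u\|^2}\Big|\rho(\eta_t-\nu_t(u))-\rho(\eta_t-u'\dot q_t)+\tfrac12\psi_tu'\ddot q_tu\Big|.
\]
Since $\rho$ is Lipschitz, \eqref{taylor} gives $d_t(\delta)\le Cw_t\|\ddot q_t\|$. Since $\eta_t\ne0$, the function $\rho$ is linear with slope $\psi_t$ near $\eta_t$. For small $u$, the expression between the bars therefore equals
\[
-\psi_t\big[\nu_t(u)-u'\dot q_t-\tfrac12u'\ddot q_tu\big]=o(\|u\|^2).
\]
Thus $d_t(\delta)\to0$ almost surely as $\delta\to0$, and $Ed_t(\delta)\to0$ by dominated convergence. Now
\[
\sup_{0<\|u\|\le\delta}\frac{|H_n(u)-\widetilde H_n(u)|}{n\|u\|^2}\le\frac1n\sum_td_t(\delta)+\Big\|\frac1n\sum_tw_t\psi_t\ddot q_t\Big\|.
\]
As $E[w_t\psi_t\ddot q_t]=0$, the right side tends to $Ed_t(\delta)$ almost surely by the ergodic theorem. The lemma follows because $P(\|u_n\|>\delta)\to0$ for every $\delta>0$.
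\end{proof}

\begin{lemma}\label{quad}
$\widetilde H_n(u_n)=-\sqrt n\,u_n'T_n+\frac n2u_n'\Omega_1u_n+o_p(1+n\|u_n\|^2)$.
\end{lemma}

\begin{proof}
The function $K_n(u)=\widetilde H_n(u)+\sqrt n\,u'T_n$ is convex. Fix $v\in\mathbb R^{2p+1}$ and put $a_t=v'\dot q_t$. By \eqref{knight}, for $r\ge0$,
\[
K_n(rv)=\int_0^r\sum_t\xi_t(s)\,ds,\qquad\text{where }\ \xi_t(s)=w_ta_t[I(\eta_t<sa_t)-I(\eta_t<0)].
\]
Let
\[
m_t(s)=E[\xi_t(s)|\mathcal F_{t-1}]=w_ta_t\int_0^{sa_t}g_t(a)\,da\quad\text{and}\quad M_n(s)=\sum_t[\xi_t(s)-m_t(s)].
\]
By Assumption \ref{a2}, $m_t(s)/s$ lies in $[0,Lw_ta_t^2]$ and tends to $j_t=g_t(0)w_ta_t^2$ as $s\downarrow0$. Note that $Ej_t=v'\Omega_1v$. Define
\[
e_t(\delta)=\sup_{0<s\le\delta}|m_t(s)/s-j_t|\quad\text{and}\quad\sigma^2(\delta)=E\big[w_t^2a_t^2I(|\eta_t|\le\delta|a_t|)\big].
\]
By Assumption \ref{a3} and dominated convergence, $Ee_t(\delta)\to0$ and $\sigma(\delta)\to0$ as $\delta\to0$.

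Write $\sum_t\xi_t(s)=M_n(s)+\sum_t[m_t(s)-sj_t]+s\sum_tj_t$, integrate over $[0,r]$, and use \eqref{key}. For all $r\in[0,\delta]$ simultaneously, this gives
\begin{equation}\label{ray}
\frac{|K_n(rv)-\frac12nr^2v'\Omega_1v|}{1+nr^2}\le\int_0^\delta\frac{|M_n(s)|}{1+ns^2}ds+\frac1n\sum_te_t(\delta)+\Big|\frac1n\sum_tj_t-Ej_t\Big|=:B_n(\delta).
\end{equation}
Martingale differences are orthogonal, so $EM_n^2(s)\le nE\xi_t^2(s)\le n\sigma^2(\delta)$ for $0\le s\le\delta$. Since $\int_0^\infty\sqrt n(1+ns^2)^{-1}ds=\pi/2$, Fubini's theorem and the $L^1$ ergodic theorem yield
\begin{equation}\label{mean}
\limsup_{n\to\infty}EB_n(\delta)\le\frac\pi2\sigma(\delta)+Ee_t(\delta),
\end{equation}
which tends to zero with $\delta$.

Now take the random scale $r_n=\|u_n\|+n^{-1/2}=o_p(1)$, and consider the random convex function $A_n(v)=K_n(r_nv)/(nr_n^2)$. Since $nr_n^2\ge1$, \eqref{ray} and Markov's inequality give, for every $\varepsilon>0$,
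\[
P\big(|A_n(v)-\tfrac12v'\Omega_1v|>\varepsilon\big)\le P(r_n>\delta)+2EB_n(\delta)/\varepsilon .
\]
Let $n\to\infty$ and then $\delta\to0$. By \eqref{mean}, $A_n(v)\to\frac12v'\Omega_1v$ in probability for each $v$. By (F3) the convergence is uniform on the closed unit ball, which contains $u_n/r_n$. Evaluating at that point and multiplying by $nr_n^2$, we obtain
\[
K_n(u_n)=\frac n2u_n'\Omega_1u_n+o_p(nr_n^2).
\]
As $nr_n^2\le2(1+n\|u_n\|^2)$, this proves the lemma.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
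\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31, 307--327.
\item Davis, R. A. and Dunsmuir, W. T. M. (1997). Least absolute deviation estimation for regression with ARMA errors. \emph{J. Theoret. Probab.} 10, 481--497.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
\item Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. \emph{J. Bus. Econom. Statist.} 22, 367--381.
\item Haupt, H. and Oberhofer, W. (2009). On asymptotic normality in nonlinear regression. \emph{Statist. Probab. Lett.} 79, 848--849.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 221--233.
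\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.
\item Koenker, R. and Xiao, Z. (2006). Quantile autoregression. \emph{J. Amer. Statist. Assoc.} 101, 980--990.
\item Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. \emph{J. R. Stat. Soc. B} 66, 63--78.
\item Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.
\item Ling, S. (2007). A double AR($p$) model: structure and estimation. \emph{Statist. Sinica} 17, 161--175.
\item Noh, J. and Lee, S. (2016). Quantile regression for location-scale time series models with conditional heteroscedasticity. \emph{Scand. J. Statist.} 43, 700--720. arXiv:1401.0688.
\item Oberhofer, W. and Haupt, H. (2016). Asymptotic theory for nonlinear quantile regression under weak dependence. \emph{Econometric Theory} 32, 686--713.
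\item Pan, J., Wang, H. and Yao, Q. (2007). Weighted least absolute deviations estimation for ARMA models with infinite variance. \emph{Econometric Theory} 23, 852--879.
\item Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33, 659--680.
\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34, 2449--2495.
\item Wang, J. (1995). Asymptotic normality of $L_1$-estimators in nonlinear regression. \emph{J. Multivariate Anal.} 54, 227--238.
\item Weiss, A. A. (1991). Estimating nonlinear dynamic models using least absolute error estimation. \emph{Econometric Theory} 7, 46--68.
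\item Zhu, K. and Ling, S. (2011). Global self-weighted and local quasi-maximum exponential likelihood estimators for ARMA--GARCH/IGARCH models. \emph{Ann. Statist.} 39, 2131--2163.
\item Zhu, Q. and Li, G. (2019). Quantile double autoregression. arXiv:1902.05813. Statements are numbered as in the revised version.
\end{list}
\endgroup

\end{document}
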